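# Lower Bounds for Combining Multiple Heuristics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sayag, Fine and Mansour find an optimal resource sharing schedule for $k$ heuristics and $n$ problem instances by searching $O(n^{k-1})$ cells. These cells yield a second-order cone program of size $O(n^{k-1})$ whose constraints do not depend on how often each instance occurs. We prove, without complexity assumptions, that this exponent is optimal for every fixed $k\ge2$. Linear and second-order cone programs with such constraints need size $n^{k-1-\varepsilon}$ in the worst case, even if a sufficiently small inverse polynomial error is allowed. For task switching schedules and $k\ge3$ we prove a lower bound of $n^{k-2-\varepsilon}$ in the same model, against an upper bound of $O(n^k)$. For unrestricted algorithms we show that, with parameter $k$ and unary costs, resource sharing is W[1]-hard and task switching is XNLP-complete.

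## 1 Introduction

A user who has several heuristics for a hard problem can run them side by side and stop at the first answer. Sayag, Fine and Mansour [16] asked how to do this optimally, given the costs of $k$ heuristics on $n$ problem instances. A *resource sharing* schedule gives each heuristic a fixed fraction of the processor, and a *task switching* schedule interleaves the heuristics in a fixed order. For constant $k\ge3$ they find optimal schedules in time $O(n^{k-1})$ and $O(n^{k+1})$, respectively. We study how far these exponents can be reduced.

Their resource sharing algorithm divides the schedules into cells and solves a small convex problem in each. The same cells serve every probability distribution on the $n$ instances. They can therefore be assembled into one second-order cone program, in which the distribution affects only the objective. We call such a program a *formulation*. Dynamic programming gives a linear formulation of task switching in the same way. Auxiliary variables often shrink convex programs dramatically, so one may hope for formulations much smaller than these.

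Our main result is that for resource sharing there are none. For every fixed $k\ge2$, the worst-case size of a formulation is $n^{k-1-o(1)}$ (Lemma 2 and Theorem 6). The lower bound is unconditional, uses polynomially bounded integer costs, and tolerates a sufficiently small inverse polynomial error. For task switching we place the optimal exponent between $k-2$ and $k$ (Theorem 13), and we leave that gap open.

These bounds concern linear and second-order cone programs. They do not cover general semidefinite programs or the running time of arbitrary algorithms. For arbitrary algorithms our constructions give conditional bounds. With parameter $k$ and unary costs, resource sharing is W[1]-hard (Theorem 12) and task switching is XNLP-complete (Theorem 16). Moreover, an $O(n^{k-2-\varepsilon})$ algorithm for task switching with weighted instances, for any $k\ge4$, would improve exponentially on exhaustive search for CNF-SAT with unbounded clause width (Corollary 15). Such an improvement is reported to remain open [14] after the recent refutations of several other fine-grained hypotheses [1,14].

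The earlier hardness results that we know of let $k$ grow with the input. Sayag et al. state that resource sharing is NP-hard to approximate within some constant. Streeter, Golovin and Smith [17] give a shortest path algorithm and a 4-approximation for task switching, and obtain matching hardness from min-sum set cover. Bougeret et al. [5] treat indivisible resources. We know of no earlier lower bound on the exponent in either model.

Our method belongs to the study of extended formulations, begun by Yannakakis [18] and carried over to cones in [12]. Fiorini et al. [10] proved an exponential bound for the correlation polytope (see also [13]). Gajarský, Hliněný and Tiwary [11] deduced a bound of $n^{\Omega(\sqrt k)}$ for independent sets of size $k$. Such embeddings lose in the exponent. In our setting, listing the joint values of two $N$-valued variables already takes $N^2$ instances, which limits a direct embedding to an exponent of about $k/2$. The main new ingredient is a tight bound for functions that see only the *differences* of the variables.

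Section 2 defines the model and records the upper bounds. Section 3 treats resource sharing, and Section 4 treats task switching.

## 2 Model

The input is an $n\times k$ *processing cost matrix* $\mathcal T=[\tau_{i,j}]$ of positive integers. A resource sharing schedule is a probability vector $s$ on the heuristics, and instance $i$ costs $\min_j\tau_{i,j}/s_j$. A task switching schedule assigns each time unit to one heuristic, and instance $i$ costs the first time at which some heuristic $j$ has received $\tau_{i,j}$ units.

For weights $w\in\mathbb R^n_{\ge0}$ and a schedule $\sigma$, let $cost(w,\sigma)$ be the weighted sum of these costs. Let $opt(w)$ be its minimum over the schedules of the type under discussion. Integer weights amount to repeating rows. We write $\mathbf 1[\cdot]$ for an indicator.

The following definition is in the style of [6].

**Definition 1.** *A* formulation *of $\mathcal T$ with* size $M$ *and* error $\gamma$ *consists of a set*
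$$U=\{u\in\mathcal L: A_\nu(u)\succeq0,\ \nu=1,\dots,M\},$$
*a point $u_\sigma\in U$ for every schedule $\sigma$, and an affine function $\ell_w$ for every $w\ge0$. Here $\mathcal L$ is a finite-dimensional affine space, and each $A_\nu$ is an affine map into the symmetric $2\times2$ matrices. We require*
$$\ell_w(u_\sigma)=cost(w,\sigma)\quad\text{for all }\sigma,\qquad \ell_w\ge(1-\gamma)\,opt(w)\quad\text{on }U.$$

A linear inequality takes one such constraint, and a second-order cone constraint of dimension $d$ takes $O(d)$. Variables and linear equations are free. The formulation may depend on $\mathcal T$ in any way, and it need not be efficiently constructible.

Task switching schedules have a convenient normal form. Cut an initial part of the run of each heuristic into consecutive *pieces*, so that every entry in its column is the end of a piece. Given a schedule, execute the pieces without interruption, in the order in which that schedule completes them, with the uncompleted pieces last. This delays no instance. Hence it suffices to consider interleavings of $k$ sequences of pieces. The cost of an interleaving is
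$$\sum_{\text{pieces}}(\text{length of the piece})\cdot(\text{weight unsolved when it starts}).\tag{1}$$

The next lemma restates the algorithms of [16,17] as formulations.

**Lemma 2.** *For fixed $k\ge2$, every $\mathcal T$ has formulations with error $0$, of size $O(n^{k-1})$ for resource sharing and $O(n^k)$ for task switching.*

*Proof.* In both cases the objective is $\sum_i w_iz_i$.

The hyperplanes $s_j/\tau_{i,j}=s_l/\tau_{i,l}$ cut the simplex into $O(n^{k-1})$ full-dimensional cells. On the closure of a cell $c$, one heuristic $j(c,i)$ attains the cost of instance $i$. We take the convex hull over the cells, as in [3]. For each $c$, with $j$ ranging over the heuristics $j(c,1),\dots,j(c,n)$, impose
$$\begin{pmatrix}s_{c,j}&\lambda_c\\ \lambda_c&t_{c,j}\end{pmatrix}\succeq0,\qquad \sum_j s_{c,j}\le\lambda_c .$$
Add $\sum_c\lambda_c=1$ and $z_i\ge\sum_c\tau_{i,j(c,i)}t_{c,j(c,i)}$. A schedule in the closure of $c$ is represented with $\lambda_c=1$. Conversely, if $\lambda_c>0$ then $t_{c,j}\ge\lambda_c/(s_{c,j}/\lambda_c)$, so cell $c$ contributes at least $\lambda_c\,opt(w)$. The other cells contribute nonnegative amounts.

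For task switching, use at most $n$ pieces per heuristic. Interleavings are monotone paths through a grid with $O(n^k)$ edges. Take a unit flow through this grid. Require $z_i$ to be at least the sum of flow times length over the edges at whose tail instance $i$ is unsolved. ∎

For lower bounds we use the following standard consequence of duality (cf. [6,12]).

**Lemma 3.** *Given a formulation of size $M$, there are vectors $\mathbf a_{\sigma,\nu}\in\mathbb R^2$ with the following property. For every affine function $g$ that is nonnegative on $U$, there are $\mathbf b_{g,\nu}\in\mathbb R^2$ with*
$$g(u_\sigma)=\sum_{\nu=1}^{4M+1}\langle \mathbf a_{\sigma,\nu},\mathbf b_{g,\nu}\rangle^2\quad\text{for all }\sigma.$$

*Proof.* Replace $\mathcal L$ by the affine hull of $U$, and let $\bar u$ be a relative interior point of $U$. If $A_\nu(\bar u)v=0$, then the affine function $v^{T}A_\nu(u)v$ is nonnegative on $U$ and zero at $\bar u$. It therefore vanishes on $U$. So $A_\nu(u)v=0$ on $U$, and hence on $\mathcal L$.

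We may thus restrict each $A_\nu$ to the range of $A_\nu(\bar u)$, which makes $\bar u$ strictly feasible. Semidefinite duality gives $g(u)=\mu+\sum_\nu\operatorname{tr}(Q_\nu A_\nu(u))$ on $U$, with $\mu\ge0$ and $Q_\nu\succeq0$. Write each $Q_\nu$ and each $A_\nu(u_\sigma)$ as a sum of two positive semidefinite matrices of rank at most one. This gives four squares for each $\nu$, and $\mu$ is one more. ∎

Our constructions make schedule costs imitate a family of integer functions.

**Definition 4.** *Let $\mathcal F$ be a family of functions from a finite set $X$ to $\mathbb Z$. A matrix $\mathcal T$, together with schedules $\sigma_x$ for $x\in X$,* encodes $\mathcal F$ with precision $\delta$ *if for every $F\in\mathcal F$ there are integer weights $w\ge0$ and integers $\alpha\ge1$ and $\beta$ such that*

*(a) $|cost(w,\sigma_x)-\beta-\alpha F(x)|\le\alpha\delta$ for every $x\in X$;*

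*(b) $cost(w,\sigma)\ge\beta+\alpha(\min F-\delta)$ for every schedule $\sigma$.*

*The encoding has* magnitude $\Gamma$ *if $\Gamma$ bounds the entries, the weights, $\alpha$, $|\beta|$ and all costs in (a).*

**Observation 5.** *In constructing an encoding we may use infinite entries, and ignore them in the magnitude $\Gamma$.*

Indeed, replace them by $\Gamma+1$. No cost increases, and the total cost of a schedule either stays the same or remains above $\Gamma$. Both (a) and (b) are preserved, with magnitude $\Gamma+1$.

## 3 Resource Sharing Scheduler

This section proves that the first bound of Lemma 2 has the optimal exponent.

**Theorem 6.** *For every $k\ge2$ there is a constant $C$ such that the following holds for every $\varepsilon>0$ and all sufficiently large $n$. There is an $n\times k$ matrix with entries at most $n^C$ for which every resource sharing formulation with error at most $n^{-C}$ has size at least $n^{k-1-\varepsilon}$.*

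**Proof overview:** An instance that only two heuristics can solve tests the ratio of their shares. Near the uniform schedule, ratios behave like differences. This lets $O(N)$ instances encode any sum of bounded functions of the differences $y_j-y_l$ among $k$ integers of size $O(N)$. We construct a random nonnegative function of this kind whose zeros are very hard to avoid. A small formulation would cover its positive values by few sets containing no zero, and we show that almost $N^{k-1}$ sets are needed. We give the combinatorial argument first and the processing cost matrix afterwards.

**A Table of Differences:** Fix $m\ge1$ and $0<\varepsilon<1$. Call the elements of $E=\{(j,l):0\le l<j\le m\}$ *edges*. Fix an integer $t\ge8|E|/\varepsilon$, and put $d=8mt$ and $b=8mt^2$. For a large prime $q$, let
$$G=\mathbb F_q^{\,b},\qquad H=\mathbb F_q^{\,d},\qquad N=q^b,\qquad r=q^{4d},\qquad\kappa=q^{d/4}.$$
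Then
$$N^m=q^{d^2/8},\qquad r^{|E|}\le N^{\varepsilon/2}.\tag{2}$$
Through Corollary 10, implied constants may depend on everything except $q$.

A *point* is an element $y=(y_1,\dots,y_m)$ of $V=G^m$. Put $y_0=0$, and $y_e=y_j-y_l$ for $e=(j,l)$.

A *test* $\omega$ consists of a uniformly random linear map $\pi:G\to H$ and sets $K_1,\dots,K_m\subseteq H$. Each $K_j$ is formed from $\kappa$ uniform samples, and all choices are independent. Put $K_0=\{0\}$ and $K_e=K_j-K_l$. The edge $e$ is *marked* at $y$ if $\pi(y_e)\in K_e$. Define
$$S(y,\omega)=1-\#\{\text{marked edges }(j,0)\}+\#\{\text{marked edges }(j,l)\text{ with }l\ge1\}.$$

If $(j,0)$ and $(l,0)$ are marked, then so is $(j,l)$. So if $h$ edges of the first kind are marked, then
$$S\ge1-h+\binom h2\ge0.\tag{3}$$
This is a clique inequality of the Boolean quadric polytope [15].

Call $y$ a *zero* if $S(y,\omega)=0$. Call it *clean* if no edge is marked, in which case $S(y,\omega)=1$. Each point is clean with probability at least $1-|E|\kappa^2/q^d\ge1/2$.

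**Proposition 7.** *Let $q$ be sufficiently large. If vectors $\mathbf a_{y,\nu},\mathbf b_{\omega,\nu}\in\mathbb R^2$ satisfy*
$$\Big|S(y,\omega)-\sum_{\nu=1}^{\rho}\langle\mathbf a_{y,\nu},\mathbf b_{\omega,\nu}\rangle^2\Big|\le N^{-4m}\quad\text{for all }y,\omega,$$
*then $\rho\ge N^{m-\varepsilon}$.*

We need two lemmas. The first is a load bound for linear hashing (cf. [2]) with a very small failure probability.

**Lemma 8.** *Let $Z\subseteq G$ have $r$ elements. With probability $1-O(N^{-m})$, every fibre of $\pi$ contains at most $2^drq^{-7d/8}$ elements of $Z$.*

*Proof.* Reveal the coordinates $\pi_1,\dots,\pi_d$ in turn. We maintain a bound $B$ on the size of the fibres in $Z$ of the coordinates revealed so far. Initially $B=r$. A step *succeeds* if all new fibres have size at most $2B/q$, and then we replace $B$ by $2B/q$. Otherwise we keep $B$. Throughout, $B\ge rq^{-d}$.

Condition on the earlier steps. Adding a uniform constant to $\pi_i$ does not change its fibres, and it makes its values uniform and pairwise independent. Consider an old fibre of size $f\le B$ and a value in $\mathbb F_q$. The number of elements of the fibre that receive this value has mean and variance at most $f/q$. By Chebyshev's inequality, it exceeds $2B/q$ with probability at most $fq/B^2$. Summing over fibres and values, the step fails with probability at most
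$$rq^2/B^2\le q^{2d+2}/r\le q^{-d}.$$
Hence at least $d/8$ steps fail with probability at most $2^dq^{-d^2/8}=O(N^{-m})$. Otherwise the final bound is at most $r(2/q)^{7d/8}$. ∎

A *sunflower* is a set $Y$ of $r$ points on which each map $y\mapsto y_e$ is either constant or injective. In the second case we call $e$ *free*.

**Lemma 9.** *If $Y$ is a sunflower and $y\in Y$, then*
$$\Pr[\,y\text{ is clean and }Y\text{ contains no zero}\,]=O(N^{-m}).$$

*Proof.* The points of $Y$ are distinct, so some edge $e^*=(j^*,0)$ is free. Apply Lemma 8 to $\{y'_e:y'\in Y\}$ for each free $e$, and fix a map $\pi$ for which all the conclusions hold. Greedily choose $Y'\subseteq Y$ so that $y'\mapsto\pi(y'_e)$ is injective on $Y'$ for every free $e$. Each choice removes $O(rq^{-7d/8})$ points, so $|Y'|=\Omega(q^{7d/8})$.

Fix the sets $K_j$ with $j\ne j^*$, and let $z_1,\dots,z_\kappa$ be the samples that form $K_{j^*}$. Call an index $i$ a *hit* if $z_i=\pi(y^i_{j^*})$ for some point $y^i\in Y'$, which is then unique. The number of hits is binomial with mean $\Omega(q^{d/8})$. By Chernoff's bound there are at least $3d/2$ hits, except with probability $e^{-\Omega(q)}$.

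Suppose that there are that many hits, that $y$ is clean, and that $Y$ has no zero. Since $y$ is clean, only free edges can be marked at points of $Y$. For a hit $i$, the edge $e^*$ is marked at $y^i$. As $y^i$ is not a zero, some other edge $e$ is marked there too.

A representation of $\pi(y^i_e)$ as an element of $K_e$ uses at most one of $z_1,\dots,z_\kappa$. Suppose that it uses $z_i$. Then $e$ joins $j^*$ to some $l\ne0$, and cancelling $z_i=\pi(y^i_{j^*})$ gives $\pi(y^i_l)\in K_l$. In that case $(l,0)$ is marked without using any of these samples.

Thus every hit $i$ has a free edge that is marked at $y^i$ using either none of the samples or a single sample $z_{i'}$ with $i'\ne i$. In the latter case join $i$ to $i'$. Every subgraph of the resulting graph has at most as many edges as vertices, so the graph is 3-colourable. Hence there is a set $I$ of $d/2$ hits with the following property:

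> For each $i\in I$, some free edge remains marked at $y^i$ after all samples indexed by $I$ are deleted.

We bound the probability of this property for a fixed set $I$. Condition on the samples outside $I$. Each set $K_e$ formed without the samples in $I$ has at most $\kappa^2$ elements. By the choice of $Y'$, at most $|E|\kappa^2$ of its points have a free edge marked by these sets. Each $z_i$ with $i\in I$ must therefore fall in a fixed set of size at most $|E|\kappa^2$. A union bound over $I$ gives probability at most
$$\kappa^{d/2}\big(|E|\kappa^2q^{-d}\big)^{d/2}=\big(|E|q^{-d/4}\big)^{d/2}=O(N^{-m}).\qquad∎$$

*Proof of Proposition 7.* The sunflower lemma [8] states that among more than $s!(r-1)^s$ distinct sets of size $s$, there are $r$ whose pairwise intersections all coincide. Apply it to the sets $\{(e,y_e):e\in E\}$. It shows that in any $A\subseteq V$, at most $|E|!\,r^{|E|}$ points lie in no sunflower contained in $A$. By Lemma 9 and (2),
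$$\sum_{y\in A}\Pr[\,y\text{ is clean and }A\text{ contains no zero}\,]=O(N^{\varepsilon/2}).\tag{4}$$

We may assume $\rho\le N^m$. We now turn each term of the approximation into a random set $A_\nu$. Zero patterns of $2\times2$ blocks were used for lower bounds by Fawzi [9], and rescaling of factorizations by Briët, Dadush and Pokutta [7].

Fix $\nu$ and omit it from the notation. All inner products $\langle\mathbf a_y,\mathbf b_\omega\rangle$ are $O(1)$, since $S\le|E|+1$. If the vectors $\mathbf a_y$ span the plane, choose two of them with the largest absolute determinant. Map them linearly to the unit vectors, and apply the inverse transpose to all $\mathbf b_\omega$. Inner products are unchanged. The coordinates of each $\mathbf a_y$ now lie in $[-1,1]$, by Cramer's rule, and the coordinates of each $\mathbf b_\omega$ are among the inner products. If the span is smaller, project the $\mathbf b_\omega$ onto it and argue in the same way. So we may assume that all vectors have norm at most a constant $C_0$.

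Put $\theta=N^{-m/2}/2$. Divide the circle of directions of lines through the origin into equal arcs of length $\Theta(N^{-3m/4})$. Keep each arc independently with probability $1/2$. Let $A_\nu$ be the set of points $y$ such that $\|\mathbf a_y\|\ge\theta/C_0$ and the direction of $\mathbf a_y$ lies in a kept arc.

Let $y$ be clean for $\omega$. For some $\nu$ we have $|\langle\mathbf a_y,\mathbf b_\omega\rangle|\ge\theta$. Both vectors then have norm at least $\theta/C_0$, and the angle between $\mathbf a_y$ and the line $\mathbf b_\omega^\perp$ is $\Omega(N^{-m/2})$.

A zero $y'$ satisfies $|\langle\mathbf a_{y'},\mathbf b_\omega\rangle|\le N^{-2m}$. If $\|\mathbf a_{y'}\|\ge\theta/C_0$, its angle with $\mathbf b_\omega^\perp$ is therefore $O(N^{-2m}/\theta^2)=O(N^{-m})$. So all such zeros lie in the arc containing $\mathbf b_\omega^\perp$ or in its two neighbours, while $y$ lies in a fourth arc. With probability at least $1/16$, the set $A_\nu$ contains $y$ and no zero.

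Sum over $y$, and average over $\omega$ and the arcs. The sets $A_\nu$ are independent of $\omega$, so (4) gives $N^m/32\le\rho\cdot O(N^{\varepsilon/2})$. ∎

**Corollary 10.** *Identify $V$ with a subset of $X$. Suppose that $\mathcal T$ encodes, with precision $\delta=N^{-4m}/3$ and magnitude $\Gamma$, functions $F_\omega$ (one for each test) such that $F_\omega\ge-1$ on $X$ and $F_\omega=S(\cdot,\omega)-1$ on $V$. Then, for large $q$, every formulation of $\mathcal T$ with error at most $\delta/\Gamma$ has size at least $(N^{m-\varepsilon}-1)/4$. This holds for both types of schedule.*

*Proof.* Let $w,\alpha,\beta$ correspond to $F_\omega$. Since $opt(w)\le\Gamma$, on $U$ we have
$$\ell_w\ge opt(w)-\delta\ge\beta-\alpha-2\alpha\delta.$$
So $(\ell_w-\beta)/\alpha+1+2\delta$ is nonnegative on $U$. At $u_{\sigma_y}$ it is within $3\delta$ of $S(y,\omega)$. Apply Lemma 3 and Proposition 7. ∎

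**The Processing Cost Matrix:** Put $m=k-1$ and number the heuristics $0,\dots,m$. For an integer $D\ge1$, let
$$X_D=\{y\in\mathbb Z^k:\ y_0=0,\ |y_j-y_l|\le D\text{ for all }j,l\}.$$

**Lemma 11.** *For $0<\delta<1$, there is a matrix with $k+4D\binom k2$ rows that encodes, for resource sharing and with precision $\delta$, all functions on $X_D$ of the form*
$$F(y)=\sum_{e=(j,l)\in E}f_e(y_j-y_l),\qquad f_e:\{-D,\dots,D\}\to\{-1,0,1\}.$$
*The magnitude and the construction time are polynomial in $k$, $D$ and $1/\delta$.*

*Proof.* Implied constants in this proof are absolute. Put $c=1/(16k^2)$.

*A concave function for each edge.* Let $g_e(u)=i^2-2iu+cf_e(i)$ for $u\in[i-\frac13,i+\frac13]$, for each integer $|i|\le D$. Interpolate linearly between these intervals, and extend the first and last linear pieces to infinity.

Between the intervals around $i$ and $i+1$, the slope is $-(2i+1)+3c(f_e(i+1)-f_e(i))$. Thus $g_e$ is concave, with $4D$ breakpoints that do not depend on $f_e$. At a breakpoint $\theta$ the slope drops by some $\mu_{e,\theta}\in[\frac12,\frac32]$, and these drops sum to $4D$. Also $|g_e(u)|\le2D|u|+1$.

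Let $\psi_e(u)=u^2+g_e(u)$. On the linear piece containing $i$, it equals $(u-i)^2+cf_e(i)$. On an interpolated piece, it is at least $\frac19-\frac1{36}-c$. Hence $\psi_e\ge-c$ everywhere, and
$$\psi_e(u)\ge\tfrac1{16}-c\quad\text{if $u$ is at distance more than $\tfrac14$ from }\{-D,\dots,D\}.\tag{5}$$

*The instances.* Let $1/\eta=\lceil C_1k^7D^3/\delta\rceil$ for a large absolute constant $C_1$, and put $h=\eta D$. For a schedule with positive shares, set
$$x_j=\frac1{ks_j},\qquad u_e=\frac{x_j/x_l-1}{\eta},\qquad \Phi=k\sum_jx_j+\eta^2\sum_{e=(j,l)}x_l\,g_e(u_e).$$
Expanding $g_e$ from its leftmost piece gives
$$\eta^2x_lg_e(u_e)=\eta^2\big(D^2+cf_e(-D)\big)x_l-2h(x_j+x_l)+\eta\sum_\theta\mu_{e,\theta}\min\{x_j,(1+\eta\theta)x_l\}.$$
Since $h<1/2$, it follows that $\Phi$ is a positive combination of the terms $x_j$ and $\min\{x_j,(1+\eta\theta)x_l\}$.

Up to a factor $k$, these terms are the costs of rows with one finite entry, $1$, or with two finite entries, $1$ and $1+\eta\theta$. Take these rows, with their coefficients in $\Phi$ as weights. Multiply the entries by $3/\eta$ and the weights by $16k^2/\eta^2$, which makes them integers. The total cost becomes $48k^3\eta^{-3}\Phi$, and it is infinite if some share is zero.

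Set $\alpha=3k/\eta$ and $\beta=48k^5/\eta^3$. It remains to show that $(\Phi-k^2)/(c\eta^2)$ is always at least $\min F-\delta$, and that it is within $\delta$ of $F(y)$ at a suitable schedule $\sigma_y$.

Since $\sum_j1/x_j=k$, we have
$$k\sum_jx_j-k^2=k\sum_j\frac{(x_j-1)^2}{x_j}=\sum_{e=(j,l)}\frac{(x_j-x_l)^2}{x_jx_l}.\tag{6}$$
Let $\Delta=\max_j|x_j-1|$. By the choice of $\eta$, we have $20kh\le1/2$.

*Schedules with $\Delta\ge20kh$.* The quantity (6) is at least $k\Delta^2/(1+\Delta)\ge10k^2h\Delta$. For each edge,
$$|\eta^2x_lg_e(u_e)|\le4h\Delta+h^2(1+\Delta)\le6h\Delta.$$
Hence $\Phi-k^2\ge7k^2h\Delta\ge\eta^2\ge c\eta^2\min F$.

*Schedules with $\Delta<20kh$.* Now $u_e=O(kD)$ and
$$u_e=(x_j-x_l)/\eta+O(k^2D^2\eta).\tag{7}$$
The term of edge $e$ in (6) equals $\eta^2u_e^2x_l/x_j$. Therefore
$$\Phi-k^2=\eta^2\Big(\sum_e\psi_e(u_e)+O(k^5D^3\eta)\Big).\tag{8}$$
For large $C_1$, the error term inside the parentheses is at most $c\delta/2$ in absolute value.

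If (5) applies to some edge, then $\sum_e\psi_e(u_e)\ge\frac1{16}-c|E|\ge c|E|\ge c\min F$. Otherwise every $u_e$ is within $1/4$ of an integer $i_e$ with $|i_e|\le D$. By (7), $|i_{(j,0)}-i_{(l,0)}-i_{(j,l)}|<1$ for $1\le l<j$, so this integer is zero. Thus $y_j=i_{(j,0)}$ defines a point of $X_D$ with differences $i_e$, and $\sum_e\psi_e(u_e)\ge cF(y)$. This proves (b).

*The schedules $\sigma_y$.* For $y\in X_D$, take $s_j$ proportional to $1/(1+\eta y_j)$. Then $\Delta\le3h$ and $u_e=y_j-y_l+O(D^2\eta)$. So $\psi_e(u_e)=cf_e(y_j-y_l)+O(D^4\eta^2)$, and (8) gives (a). Observation 5 completes the proof. ∎

*Proof of Theorem 6.* We may assume $\varepsilon<1$. Use the table with $m=k-1$ and with $\varepsilon/2$ in place of $\varepsilon$. For $g\in G$, let $\iota(g)$ be the integer whose digits in base $2q$ are the coordinates of $g$, taken in $\{0,\dots,q-1\}$. Then $\iota(g)-\iota(g')$ determines $g-g'$. Put $D=(2q)^b$, and embed $V$ in $X_D$ by applying $\iota$ to each coordinate.

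Given a test, let $f_{(j,0)}$ be $-1$ on $\{\iota(g):\pi(g)\in K_j\}$. For $e=(j,l)$ with $l\ge1$, let $f_e$ be $1$ on $\{\iota(g)-\iota(g'):\pi(g-g')\in K_e\}$. Let all other values be zero. The resulting function $F_\omega$ equals $S-1$ on $V$. The argument for (3) shows that $F_\omega\ge-1$ on all of $X_D$.

Lemma 11, with $\delta=N^{-4m}/3$, gives a matrix with $\Theta(N)$ rows. By Bertrand's postulate we can choose $q$ so that there are at most $n$ rows and $N=\Theta(n)$. Pad the matrix with rows of ones, which receive weight zero. Since $N\le D\le n$, the ratio $\Gamma/\delta$ is at most $n^C$ for some $C=C(k)$. Corollary 10 gives size $\Omega(n^{k-1-\varepsilon/2})$. ∎

**Unrestricted Algorithms:** The decision problem asks whether some schedule has total cost at most a given bound, when all weights are one.

**Theorem 12.** *The resource sharing decision problem is W[1]-hard with parameter $k$, even for unary costs. Hence it has no $f(k)n^{O(1)}$ time algorithm, for computable $f$, unless FPT = W[1].*

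*Proof.* We reduce from finding an $m$-clique, $m\ge2$, in a graph on $\{1,\dots,p\}$. Put $k=m+1$, $a_v=v+2pv^2$ and $D=3p^3$. A nonzero difference $a_u-a_v$ determines $u-v$, by reduction modulo $2p$, and then determines $u+v$.

Let $f_{(j,0)}$ vanish on the numbers $a_v$. Let every other $f_e$ vanish on the differences $a_u-a_v$ of adjacent vertices. Let all remaining values be $1$. Then $\min F=0$ if there is an $m$-clique, and $\min F\ge1$ otherwise. Apply Lemma 11 with $\delta=1/3$, repeat each row according to its weight, and use the bound $\beta+\alpha/2$. ∎

## 4 Task Switching Scheduler

The same table gives a lower bound for task switching.

**Theorem 13.** *For every $k\ge3$ there is a constant $C$ such that the following holds for every $\varepsilon>0$ and all sufficiently large $n$. There is an $n\times k$ matrix with entries at most $n^C$ for which every task switching formulation with error at most $n^{-C}$ has size at least $n^{k-2-\varepsilon}$.*

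**Proof overview:** The running times of $k-2$ *data* heuristics store a point of the table. The other two heuristics are *clocks*, and their interleaving reads the data. The difficulty is that weights must be nonnegative. We overcome it with a symmetric family of instances, which absorbs negative coefficients and also keeps the data fixed while the clocks run.

**Instances from Sets of Pieces:** A *state* records how many pieces of each heuristic have been executed. For a set $J$ of pieces, let $\chi_J$ be the indicator of the states in which no piece of $J$ has been executed. Note that $\chi_J\chi_{J'}=\chi_{J\cup J'}$.

A nonempty $J$ defines a problem instance. Its entry for a heuristic is the earliest end of a piece of $J$ in that heuristic, or infinity if there is none. This instance is unsolved exactly when $\chi_J=1$.

If $x$ counts the executed pieces of one heuristic, then
$$\mathbf 1[x=a]=\mathbf 1[x<a+1]-\mathbf 1[x<a].\tag{9}$$
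Each indicator on the right is $0$, or $1$, or $\chi_J$ for a single piece.

**Lemma 14.** *Let $k\ge3$, let $R,N,p\ge1$ be integers, and let $0<\delta<1$. There is a matrix with $O(kRN^2p^2)$ rows that encodes, for task switching and with precision $\delta$, all functions*
$$F(a,v)=\sum_{i=1}^p\sum_{j=1}^{k-2}f_{i,j}(a_j,v_i),\qquad a\in\{0,\dots,R\}^{k-2},\quad v\in\{0,\dots,N-1\}^p,$$
*where the $f_{i,j}$ take integer values in $[-3,3]$. The magnitude is polynomial in $k,R,N,p$ and $1/\delta$.*

*Proof.* Give each data heuristic $R$ pieces of length $1$. Give each clock $N(p+1)$ pieces of length $L$, which is chosen below. Let $P=2N(p+1)$ be the total number of clock pieces. Write a state as $(x,\xi,\zeta)$, where $\xi$ and $\zeta$ belong to the clocks.

*Reading the data.* For $1\le i\le p$, *checkpoint* $i$ consists of the states with $\xi+\zeta=2Ni$. There we define
$$g(x,\xi,\zeta)=\sum_jf_{i,j}(x_j,\ \xi\bmod N),$$
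and elsewhere $g=0$. Thus $|g|\le3k$. Every interleaving of the clocks determines a sequence $v$ of residues at the checkpoints. Every sequence $v$ occurs, by passing through the positions $(Ni+v_i,\,Ni-v_i)$.

*The instances.* Let $\mathcal J$ consist of all nonempty sets with at most one data piece and at most two clock pieces. These are our rows. Applying (9) to each summand of $g$ gives
$$g=g_\emptyset+\sum_{J\in\mathcal J}g_J\chi_J$$
with integer coefficients. Each summand contributes at most eight signed values to a coefficient, so all coefficients have absolute value at most $24k$.

Put
$$B=24kP,\qquad\varphi(t)=1+(P-t)+\binom{P-t}2,\qquad\lambda=\frac BP\sum_{t=0}^{P-1}\varphi(t).$$
Give $J$ the weight $B+g_J\ge0$, and add $L\lambda$ if $J$ is a single clock piece. In a state with $t$ clock pieces executed and $z$ data pieces remaining, the unsolved weight is
$$\Big[B\big((z+1)\varphi(t)-1\big)+g-g_\emptyset\Big]+L\lambda(P-t).$$
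The bracket lies between $0$ and $W=2B|\mathcal J|$. Choose $L=\lceil kRW/\delta\rceil$.

*The cost of an interleaving.* For a data piece $u$, let $t_u$ be the number of clock pieces that precede it. Let $g_t$ be the value of $g$ just before clock piece number $t+1$. By (1), the cost is
$$\beta_0+L\Big(\sum_uc(t_u)+\sum_{t=0}^{P-1}g_t\Big)+err,\qquad\text{where}\quad c(t)=B\sum_{t'<t}\varphi(t')+\lambda(P-t).$$
Here $\beta_0$ is an integer that does not depend on the interleaving. The term $err$ is the contribution of the bracket during data pieces, so $0\le err\le kRW\le L\delta$.

We have $c(0)=c(P)$, and the second differences of $c$ are at most $-B$. Therefore $c(t)\ge c(0)+B/2$ for $0<t<P$. Set $\alpha=L$ and $\beta=\beta_0+L(k-2)Rc(0)$.

If some data piece has $0<t_u<P$, the cost is at least $\beta+L(B/2-3kP)\ge\beta+L\min F$. Otherwise the data keep one value $a$ from the first clock piece to the last, and the cost is $\beta+LF(a,v)+err$. This proves (b). Fixing one such interleaving for each pair $(a,v)$ proves (a). Observation 5 removes the infinite entries. ∎

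*Proof of Theorem 13.* Let $h$ be a large constant. Use the table of Section 3 with $m=(k-2)h$ and with $1/2$ in place of $\varepsilon$. Put $R=N^h-1$ and identify $\{0,\dots,R\}$ with $G^h$. Then $a$ represents a point $y\in V$, and each data heuristic holds $h$ of its coordinates.

Use one checkpoint for each edge $e=(j,l)\in E$, and identify its residue $v_e$ with an element of $G$. Given a test $\omega$, charge at this checkpoint
$$2\cdot\mathbf 1[v_e\ne y_l]\ \pm\ \mathbf 1[\pi(y_j-v_e)\in K_e],$$
with the minus sign exactly when $l=0$. Each of the two terms depends on $v_e$ and on at most one data heuristic. So the total charge $F_\omega$ has the form required in Lemma 14.

The choice $v_e=y_l$ costs at most $1$, and every other choice costs at least $1$. Thus $F_\omega\ge S(y,\omega)-1\ge-1$. The first inequality is an equality when $v_e=y_l$ for all edges, and we identify $y$ with this pair $(a,v)$.

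Apply Lemma 14 with $\delta=N^{-4m}/3$. The matrix has $\Theta(N^{h+2})$ rows. Choose $q$ and pad the matrix as in the proof of Theorem 6. Since $N^h\le n$, we have $\Gamma/\delta\le n^C$ for some $C=C(k)$. Corollary 10 gives size $\Omega\big(n^{((k-2)h-1/2)/(h+2)}\big)$. The exponent tends to $k-2$ as $h$ grows. ∎

**Unrestricted Algorithms:** The clocks can also choose which part of an assignment satisfies each clause of a formula.

**Corollary 15.** *Let $k\ge4$ and $0<\varepsilon<1$. Suppose that $opt(w)$ for task switching can be computed in time $O(n^{k-2-\varepsilon})$ for $n$ rows with polynomially bounded integer entries and weights. Then satisfiability of CNF formulas with $z$ variables and $p$ clauses, of any width, can be decided in time $2^{(1-\varepsilon/(k-2))z}(z+p)^{O(1)}$.*

*Proof.* Split the variables evenly into $k-2$ groups. Let $a_j$ encode an assignment to group $j$, with $R+1=2^{\lceil z/(k-2)\rceil}$, and put $N=k-2$. Let $f_{i,j}(a_j,v)=1$ if $v=j-1$ and $a_j$ does not satisfy clause $i$, and let it be $0$ otherwise. Then $\min F=0$ exactly when the formula is satisfiable.

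Lemma 14 with $\delta=1/3$ gives $O(Rp^2)$ weighted rows, which are computable in time $R(z+p)^{O(1)}$. Compare their optimum with $\beta+\alpha/2$. ∎

Finally we classify the unweighted problem. The class XNLP consists of the parameterized problems that can be solved nondeterministically in time $f(k)\ell^{O(1)}$ and, simultaneously, space $f(k)\log\ell$, where $\ell$ is the input length. XNLP-hardness implies W[$t$]-hardness for every $t$. Under a conjecture of Pilipczuk and Wrochna, it also excludes algorithms with time $\ell^{f(k)}$ and space $f(k)\ell^{O(1)}$ (see [4]).

We use the problem *Accepting NNCCM*. A machine has $m$ counters, initially zero, with values in $\{0,\dots,R\}$, where $R$ is given in unary. It performs a given sequence of $p$ checks, and before each check it may increase any of its counters. A check $(j,j',a,a')$ rejects if counter $j$ equals $a$ and counter $j'$ equals $a'$. Deciding whether some run passes all checks is XNLP-complete with parameter $m$, under parameterized logspace reductions [4, Section 3.3].

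**Theorem 16.** *The task switching decision problem with unary costs is XNLP-complete with parameter $k$.*

*Proof.* For membership, guess an interleaving one piece at a time, and store only the state and the accumulated cost (1).

For hardness, give each counter a heuristic with $R$ unit pieces, and add one clock with $2p$ unit pieces. So $k=m+1$, and there are $P=mR+2p$ pieces. On states $(x,\xi)$ define
$$g(x,\xi)=\sum_{i=1}^p\mathbf 1[\xi=2i-1]\ \mathbf 1[x_{j_i}=a_i]\ \mathbf 1[x_{j'_i}=a'_i],$$
where $(j_i,j_i',a_i,a_i')$ is check $i$.

The machine has an accepting run if and only if some interleaving has $g=0$ throughout. Given an accepting run, advance the counters only at even clock values. Given such an interleaving, read off the counters at the moments when the clock becomes odd.

By (9), $g$ is a signed sum of at most $8p$ functions $\chi_J$ with $1\le|J|\le3$. No constant term occurs, because every term contains a clock piece. Let $g_J$ be the total coefficient of $\chi_J$. Include $8p+g_J$ copies of the instance $J$, for every nonempty set $J$ of at most three pieces.

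After $t$ steps of any interleaving, the number of unsolved instances is $8p\sum_{i=1}^3\binom{P-t}i+g$. By (1), the cost is
$$C^*=8p\sum_{t=0}^{P-1}\sum_{i=1}^3\binom{P-t}{i}$$
plus the sum of $g$ over the visited states. (The last state has $g=0$.) So cost at most $C^*$ is achievable exactly when the machine accepts.

Replacing the infinite entries by $C^*+1$ preserves this equivalence, as in Observation 5. All numbers are polynomially bounded, and the rows can be written in logarithmic space. ∎
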